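# The Number of Branches Required for Universality of Mixed IQP-QCBMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed IQP quantum circuit Born machine (QCBM) is a weighted mixture of two-body instantaneous quantum polynomial-time (IQP) circuits, called branches. The model is universal, but the number of branches that universality requires has not been determined. On $n$ qubits, $2^{n-1}$ branches suffice without entangling gates, while parameter counting leaves room for about $2^n/n^2$. We prove that exact universality requires $\Theta(2^n/\log\log n)$ branches, or $n-\log\log\log n+O(1)$ ancilla qubits. The obstruction is a set of bit strings of constant density on which a branch retains only $O(\log\log n)$ of its $\Theta(n^2)$ continuous parameters. We further prove that total variation error $2^{-b}$ requires $\Theta(2^nb/(n\log n))$ branches whenever $\log^2n\le b\le n^{1-\gamma}$, for any fixed $\gamma\in(0,1)$. Clifford branches attain this rate, so arbitrary angles improve the worst-case count by at most a constant factor in this range. On three-colorable interaction graphs, including the square and heavy-hex lattices, exact universality requires at least $2^{n-2}$ branches.

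## I. Introduction

IQP circuits consist of commuting gates, and their outputs are believed to be hard to sample classically [1]. Their Pauli-$Z$ correlators can nevertheless be estimated efficiently [2], which allows IQP Born machines to be trained on a classical computer [3]. A single circuit is not universal [3,4], and several recent models therefore combine many circuits. Slim *et al.* compile a uniform mixture into one circuit with ancillas [5]. Lee and Kim introduce the weighted *mixed IQP-QCBM* with two-body branches and analyze its trainability [6]. Tolotti *et al.* build weighted mixtures by boosting [7].

The expressivity gained per branch is less well understood. Proposition 1 of Ref. [6] proves universality by spending one deterministic branch on each string in the support of the target. Montúfar's theorem that $2^{n-1}$ product distributions are necessary and sufficient [8] halves the worst-case count. Neither construction uses a two-body gate. In the other direction, a branch has $n(n+1)/2$ angles, so parameter counting gives a lower bound of order $2^n/n^2$. We know of no better bounds for this model. The universality theorem of Kurkin *et al.* [4] uses $n+1$ hidden qubits and gates of unrestricted body order, and does not apply to two-body branches.

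This leaves two questions about the two-body gates: how many branches they save when the target must be reproduced exactly, and how many they save when a small error is allowed.

For the first question, the saving is a factor $\Theta(\log\log n)$. The lower bound follows from two structural results. Non-Clifford gates on $t$ qubits force the output support to contain one of a short list of patterns, each of size exponential in $t$. In addition, fixing the Hamming weight modulo three leaves only $O(t)$ free angles on those qubits. A suitable random support avoids all large patterns and is subject to both restrictions.

For the second question, a branch supplies $\Theta(n\log n)$ useful bits about a worst-case target. This gives matching bounds from quasi-polynomially small to stretched-exponentially small errors. For small constant error, the bounds differ by a factor $O(\log n)$.

The strategy of bounding a mixture through the supports of its components follows Ref. [8], where the components belong to exponential families. IQP amplitudes vanish through interference, so their supports need different tools. Restrictions on IQP supports were studied by Streif and Leib [9], and approximately sparse outputs were studied algorithmically by Schwarz and Van den Nest [10].

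Section II fixes the model. Sections III and IV treat exact and approximate universality, and Secs. V and VI discuss the results. Complete proofs are in the appendices.

## II. Mixed IQP-QCBM

### A. Branches and branch counts

Logarithms are to base two, and $N=2^n$. We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$ and write $\chi_A(x)=(-1)^{A\cdot x}$. The Fourier transform is $\hat g(z)=\mathbb E_x\,g(x)\chi_z(x)$, and the *spectrum* of $g$ is the support of $\hat g$. Norms of functions of $x$ use the uniform probability measure. A *$k$-flat* is an affine subspace of dimension $k$.

A *generator* $G$ is a subset of $[n]$ of size one or two. A branch prepares $\exp(i\sum_G\theta_GX_G)|0^n\rangle$ and has output distribution

$$q_\theta(z)=|\hat f_\theta(z)|^2,\qquad f_\theta(x)=\exp\Big(i\sum_G\theta_G\chi_G(x)\Big).\tag{1}$$

A mixed IQP-QCBM with $L$ branches generates $\sum_{\ell=1}^L\pi_\ell\,q_{\theta^{(\ell)}}$ for a probability vector $\pi$. It can be realized with $\lceil\log L\rceil$ ancillas [6]. The interaction graph is complete unless stated otherwise, so our lower bounds hold on every graph.

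Let $L_\varepsilon(n)$ be the least $L$ such that every distribution on $\mathbb F_2^n$ is within total variation distance $\varepsilon$ of an $L$-branch mixture. Parseval's identity and orthonormality of the $\chi_G$ give

$$d_{\rm TV}(q_\theta,q_{\theta'})\le\|f_\theta-f_{\theta'}\|_2\le\|\theta-\theta'\|_2.\tag{2}$$

### B. Clifford and non-Clifford qubits

A gate is *Clifford* if $\theta_G\in\frac\pi4\mathbb Z$. The *non-Clifford set* $J(\theta)$ is the union of the generators of all other gates.

A *Clifford function* is a nonzero multiple of some $f_\theta$ with $J(\theta)=\emptyset$. Equivalently, it is a nonzero multiple of $i^{l(x)}(-1)^{Q(x)}$, where $l$ is a linear form over $\mathbb F_2$ with values in $\{0,1\}$ and $Q$ has degree at most two. This class is closed under products and affine substitutions. By the normal form for stabilizer states [11], the Fourier transform of a Clifford function vanishes outside a flat and agrees with a Clifford function on that flat.

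Conversely, the uniform distribution on any flat is a Clifford branch. For the flat $z+\operatorname{span}(v_1,\dots,v_k)$ with independent $v_j$, take $\chi_z(x)\prod_j i^{v_j\cdot x}$, with exponents in $\{0,1\}$.

Suppose that $J(\theta)\subseteq J$, and split $x=(u,v)$ into its coordinates inside and outside $J$. Then

$$f_\theta(u,v)=f_1(u)\,\kappa(v)\,(-1)^{v\cdot Bu},\qquad \hat f_\theta(y,w)=\mathbb E_u\,f_1(u)\,\hat\kappa(w+Bu)\,\chi_y(u).\tag{3}$$

Here $B$ is a binary matrix and $\kappa$ is a Clifford function of modulus one. The function $f_1$ has the form in Eq. (1) on $J$, with angles congruent to those of $\theta$ modulo $\pi/4$.

### C. Derivatives of a branch

The identity underlying the classical correlator estimator [2,3] can be written as

$$f_\theta(x)\overline{f_\theta(x+A)}=\prod_{k\in A}\big(\cos2\varphi_k+i\chi_k(x)\sin2\varphi_k\big),\tag{4}$$

where

$$\varphi_k=\theta_k+\sum_{j\ne k}\theta_{jk}\xi_j,\qquad \xi_j=\mathbf 1[j\notin A]\,\chi_j(x).$$

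Once $A$ and the bits of $x$ outside $A$ are fixed, Eq. (4) is a product function of the remaining bits. For independent uniform $A$ and $x$, the $\xi_j$ are independent and take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Moreover, $\varphi_k$ is independent of the event $k\in A$.

## III. Exact universality

### A. The optimal branch count

**Theorem 1 (Branch count for exact universality).** *As $n\to\infty$, for all sufficiently large $n$,*

$$\frac{2^n}{1700\,\log\log n}\;\le\;L_0(n)\;\le\;(1+o(1))\,\frac{2^n}{\log\log n}.$$

*There is a set $S$ of at least $(\frac16-o(1))2^n$ strings such that the lower bound applies to Lebesgue-almost every distribution on $S$.*

The $L$-branch mixtures form a compact set. The targets they miss therefore form an open set, so the lower bound also applies to some targets of full support.

*Proof sketch.* Every dense support contains a cube spanned by about $\log\log n$ disjoint pair flips. Subtracting a suitable branch on this cube removes that many strings from the support, which gives the upper bound. For the lower bound, Proposition 1 below yields a set $S$, of fixed Hamming weight modulo three, that admits only branches with $|J(\theta)|\le17\log\log n$. Theorem 2 then bounds the dimension of these branches. Appendices A.3 and A.4 contain the proof.

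### B. Non-Clifford gates force large patterns

A *slice* of $q_\theta$ is a set $\{y\in\mathbb F_2^{J(\theta)}:q_\theta(y,w)>0\}$, obtained by fixing the bits $w$ outside $J(\theta)$.

**Proposition 1 (Large slices).** *Let $t=|J(\theta)|\ge6$. Some slice of $q_\theta$ has at least $2^{t/16}$ elements. Every slice belongs to a list $\mathcal P_t$ of at most $2^{t^3}$ subsets of $\mathbb F_2^t$, which depends only on $t$.*

*Proof sketch.* Equation (4) has exponentially many Fourier coefficients for a suitable $A$. Equation (3) shows that the surrounding Clifford gates cannot make all slices small. The list is obtained by counting zero patterns of polynomials. See Appendix A.1.

### C. Rigidity at fixed Hamming weight modulo three

Write $W=\{z:|z|\equiv0\pmod3\}$, where $|z|$ is the Hamming weight.

**Theorem 2 (Rigidity).** *Fix $J\subseteq[n]$ and all angles $\theta_G$ with $G\not\subseteq J$. The choices of the remaining angles for which $q_\theta$ is supported in $W$ form a set of dimension at most $16|J|$.*

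Dimension means semialgebraic dimension in the coordinates $e^{i\theta_G}$. The statement fails modulo two: every branch without one-body gates has even-weight outputs, and these branches have $\binom n2$ free angles.

*Proof sketch.* Allow complex angles and follow a curve of solutions to infinity, as in the theory of logarithmic limit sets [12]. The direction of escape defines a quadratic polynomial $H$. Its maximizers and its minimizers each support a nonzero function with spectrum in $W$. This forces the coefficients at some qubit to be dominated by a few entries. We impose $16$ equations per qubit that exclude such directions, and only finitely many solutions remain. See Appendix A.2.

### D. Sparse graphs and uniform weights

**Proposition 2 (Rigid supports).** *Fix an interaction graph, and let $S$ be a set in which no two strings differ by an allowed generator. Only finitely many branch distributions are supported in $S$. Consequently:*

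1. *Almost every distribution on $S$ needs exactly $|S|$ branches.*
2. *On a graph with chromatic number $m$, exact universality needs at least $2^{n-\lceil\log(m+1)\rceil}$ branches.*
3. *For $n\ge3$, no number of uniformly weighted branches is exactly universal.*

The proof is in Appendix A.5. By the first statement, the construction of Ref. [6] is optimal for generic targets on any code of minimum distance three. By the second, two-body gates on a three-colorable graph save at most one ancilla relative to product branches.

The third statement is related to the result of Bakó *et al.* [13] that one- and two-qubit IQP gates remain non-universal with any number of hidden qubits. It applies to the compiled circuits of Refs. [5,6] with two-body branches, whose gates may touch arbitrarily many ancillas.

## IV. Approximate universality

### A. Concentrated branches have short descriptions

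**Proposition 3 (Concentrated branches).** *Fix $\gamma\in(0,1)$. There are constants $C,\alpha>0$ such that the following holds for large $n$ and $2^{-n^{1-\gamma}}\le\eta\le1$. There is a family $\mathcal N$ of at most $2^{Cn\log n}$ distributions such that every branch with mass at least $1-\eta$ on some $n^4$ strings is within total variation distance $C\eta^\alpha$ of a member of $\mathcal N$.*

*Proof sketch.* By Eq. (4), deviations from Clifford angles on many qubits spread mass over too many strings. All gates not contained in a set of about $n^{\gamma/2}$ qubits can therefore be rounded to Clifford gates. Concentration then bounds the rank of the Clifford part by $O(\log n)$. See Appendix B.1.

### B. The optimal branch count

**Theorem 3 (Branch count for approximate universality).** *Fix $\gamma\in(0,1)$. There are constants $c,C,b_0>0$ such that, for large $n$ and $\varepsilon=2^{-b}$ with $\log^2n\le b\le n^{1-\gamma}$,*

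$$c\,\frac{2^n\,b}{n\log n}\;\le\;L_\varepsilon(n)\;\le\;C\,\frac{2^n\,b}{n\log n}.$$

*For $b_0\le b\le\log^2n$, the same lower bound holds, and $L_\varepsilon(n)\le C\,2^nb/n$. Both upper bounds use only uniform distributions on flats, which are Clifford branches.*

*Proof sketch.* A branch that stays almost entirely inside a random set must be concentrated. Proposition 3 and a volume comparison then give the lower bound.

For the upper bound, we first subtract a layer of flats with random weights, which randomizes the level sets of the remainder. A container theorem shows that these level sets can be almost tiled by flats of size $\Theta(n\log n/b)$. A second layer subtracts those tiles. See Appendices B.2 and B.3.

## V. Discussion

Theorem 1 separates two-body IQP branches from their classical counterparts. An Ising model with real fields and couplings has the same number of parameters as a branch. Limits of Ising models include every distribution on a Hamming ball of radius one: the couplings forbid double flips, and the fields set the remaining ratios. Hamming codes cover the cube with at most $2^{n+1}/(n+1)$ such balls, so that many components suffice. Exact universality thus requires more IQP branches than limiting Ising components, by a factor $\Omega(n/\log\log n)$.

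The role of non-Clifford angles differs between the two problems. Clifford branches form a finite family, so exact universality with them requires all $2^n$ branches. Continuous angles reduce this count by the unbounded factor in Theorem 1. In the matching range of Theorem 3, they reduce it by at most a constant factor.

The results are asymptotic and concern worst-case targets. They do not restrict what a small mixture can achieve on structured data such as the benchmarks of Ref. [6]. Theorem 1 also gives the branch count needed to reach zero maximum mean discrepancy (MMD) under any characteristic kernel. The lower bound of Theorem 3 does not transfer to nonzero MMD, since $L$ sampled point masses already give expected $\mathrm{MMD}^2\le1/L$ for a kernel bounded by one.

Three gaps remain. We have not found the leading constant in Theorem 1. For $b_0\le b<\log^2n$, the bounds of Theorem 3 differ by at most a factor $O(\log n)$. We also do not describe the crossover to exact universality at $b\ge n^{1-o(1)}$.

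## VI. Conclusion

A mixed IQP-QCBM needs $\Theta(2^n/\log\log n)$ branches for exact universality, and $\Theta(2^n\log(1/\varepsilon)/(n\log n))$ branches over a broad range of errors $\varepsilon$. Both counts exceed the parameter-counting prediction because every branch must respect the zeros of the target. On a suitable dense support, this constraint leaves a branch with $O(\log\log n)$ continuous parameters in the exact problem and $O(n\log n)$ bits in the approximate one. A natural next question is how these counts change for gates of body order three and higher.

## Appendix A: Exact universality: proofs

### 1. Large slices

**Lemma 1.** *The spectrum $T$ of $f_\theta$ satisfies $|T|\ge2^{|J(\theta)|/8}$.*

*Proof.* Take $A$ and $x$ uniformly at random, and let $k\in J(\theta)$. Suppose first that some $\theta_{jk}\notin\frac\pi4\mathbb Z$, and condition on all $\xi_i$ with $i\ne j$. If $\xi_j=0$ gives $\varphi_k\in\frac\pi4\mathbb Z$, then neither $\xi_j=1$ nor $\xi_j=-1$ does. If instead all $\theta_{jk}$ are Clifford, then $\varphi_k\equiv\theta_k\not\equiv0\pmod{\pi/4}$. In both cases,

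$$\Pr\big[k\in A,\ \varphi_k\notin\tfrac\pi4\mathbb Z\big]\ge\tfrac14.$$

Hence, for some $A$ and some bits outside $A$, at least $|J(\theta)|/4$ factors of Eq. (4) have two nonzero coefficients. This restriction of Eq. (4) has a spectrum of size at least $2^{|J(\theta)|/4}$. The left side of Eq. (4) has spectrum in $T+T$, and fixing variables does not increase the size of a spectrum. Thus $|T|^2\ge2^{|J(\theta)|/4}$. ∎

*Proof of Proposition 1.* Apply Eq. (3) with $J=J(\theta)$. The slice at $w$ is the spectrum of

$$g_w(u)=f_1(u)\,\hat\kappa(w+Bu).$$

Write $\hat\kappa=\mathbf 1_{w_0+V}\,\kappa'$, with $V$ a linear subspace and $\kappa'$ a Clifford function. Let $\Lambda=B^{-1}(V)$, choose a complement $\Lambda'$, and let $P$ be the projection onto $\Lambda$ along $\Lambda'$. Let $K$ be the largest size of a slice.

The function $g_{w_0}$ is nonzero and supported on $\Lambda$. Its Fourier transform is therefore invariant under $\Lambda^\perp$, so $K\ge|\Lambda^\perp|=|\Lambda'|$. Next,

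$$\sum_{a\in\Lambda'}g_{w_0+Ba}(u)=f_1(u)\,\kappa'(w_0+BPu),$$

because only $a=u+Pu$ contributes. The right side is $f_1$ times a Clifford function, so it is a multiple of some $f_{\theta'}$ with $J(\theta')=J$. Lemma 1 gives $2^{t/8}\le|\Lambda'|K\le K^2$, which is the first claim.

Each $g_w$ is a multiple of $\mathbf 1_Ff_{\theta'}$, where $F$ is a flat in $\mathbb F_2^t$. There are at most $2^{t(t+1)}$ flats. Fix one, and put $m=t(t+1)/2$. Up to a common phase, the $2^t$ Fourier coefficients of $\mathbf 1_Ff_{\theta'}$ are polynomials of degree at most $m$ in the $m$ variables $e^{-2i\theta'_G}$.

Any $M$ polynomials of degree at most $d$ in $m$ variables over a field have at most $\binom{Md+m}{m}$ zero patterns [14]. Here this is at most $(e(2^t+1))^m<2^{(t+2)m}$. The number of possible slices, including the empty one, is thus at most $2^{t(t+1)(t+4)/2}\le2^{t^3}$ for $t\ge6$. ∎

### 2. Rigidity

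For a real polynomial $H=\sum_Gh_G\chi_G$, define

$$\mu_k=\max_{G\ni k}|h_G|,\qquad \nu_k=\Big(\sum_{G\ni k}h_G^2\Big)^{1/2}.$$

**Lemma 2.** *Suppose that the set of maximizers of $H$ supports a nonzero function with spectrum in $W$, and that the set of minimizers does too. Then $\sum_k\nu_k\le4\sum_k\mu_k$.*

*Proof. Step 1 (reduction to one weight).* Let $g\ne0$ be supported on the maximizers, with spectrum in $W$. Write $g=\sum_wg_w$, where $g_w$ has spectrum of Hamming weight $w$. Multiplication by $H$ changes Fourier weights by at most two, whereas the weights present differ by at least three. Hence

$$0=\langle g,(\max H-H)g\rangle=\sum_w\langle g_w,(\max H-H)g_w\rangle.$$

Every summand is nonnegative, so each $g_w$ is supported on the maximizers. We may therefore assume that $g=g_w$. Translating $x$ changes only the signs of the $h_G$, so we may also assume that $g(0)\ne0$.

*Step 2 (upper bound on the range of $H$).* Put

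$$\lambda_k=\tfrac12\big(H(0)-H(e_k)\big)=\sum_{G\ni k}h_G\ge0.$$

A function of Fourier weight $w$ satisfies $\sum_jg(y+e_j)=(n-2w)g(y)$. At $y=e_k$, the sum contains the nonzero term $g(0)$. Thus either $g(e_k)\ne0$, or $g(e_k+e_j)\ne0$ for some $j\ne k$. In the first case $\lambda_k=0$. In the second case,

$$0=\tfrac12\big(H(0)-H(e_j+e_k)\big)=\lambda_j+\lambda_k-2h_{jk}.$$

Either way, $\lambda_k\le2\mu_k$.

The all-ones string is also a maximizer, since $g$ takes the value $(-1)^wg(0)$ there. Hence $\sum_kh_k=0$, and

$$\max H=H(0)=\tfrac12\sum_k\lambda_k\le\sum_k\mu_k.$$

The same argument applies to $-H$, so $\max H-\min H\le2\sum_k\mu_k$.

*Step 3 (lower bound on the range of $H$).* With $Y_k=h_k+\sum_{j\ne k}h_{jk}\xi_j$, we have

$$H(x)-H(x+A)=2\sum_{k\in A}\chi_k(x)Y_k.$$

Choose the bits inside $A$ to maximize this expression, and average over $A$ and the other bits. This gives $\max H-\min H\ge\sum_k\mathbb E|Y_k|$.

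Each $\xi_j$ is distributed as the average of two independent random signs. Attaching another independent sign to $h_k$ does not change the law of $|Y_k|$. The Khinchin inequality $\mathbb E|\sum_ia_i\sigma_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs [15] therefore gives $\mathbb E|Y_k|\ge\nu_k/2$. Comparison with Step 2 proves the lemma. ∎

*Proof of Theorem 2.* For nonzero complex numbers $\omega_G$, define $F_\omega(x)=\prod_G\omega_G^{\chi_G(x)}$. Thus $F_\omega=f_\theta$ when $\omega_G=e^{i\theta_G}$. Let $\mathcal V$ be the complex variety on which

- the coordinates with $G\not\subseteq J$ have their prescribed values, and
- both $F_\omega$ and $1/F_\omega$ have spectrum in $W$.

Every angle vector in the theorem gives a point of $\mathcal V$, because $1/f_\theta=\overline{f_\theta}$ has the same spectrum as $f_\theta$.

Choose distinct positive numbers $a_G$, and define $\Phi:\mathcal V\to\mathbb C^{16|J|}$ by

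$$\Phi_{k,m}(\omega)=\sum_{G\ni k}a_G^m\,(\omega_G+\omega_G^{-1}),\qquad k\in J,\quad 0\le m\le15.$$

We claim that the fibers of $\Phi$ are finite. This suffices. On the points with all $|\omega_G|=1$, the map $\Phi$ takes values in $\mathbb R^{16|J|}$, and a semialgebraic map with finite fibers preserves dimension [16].

An infinite fiber contains an irreducible curve. Some coordinate is nonconstant on that curve and so has a pole on its smooth projective model. In a local parameter $\tau$ at this pole,

$$\omega_G=\tau^{-h_G}\big(c_G+O(\tau)\big),\qquad c_G\ne0,$$

where $h$ is a nonzero integer vector and $h_G=0$ for $G\not\subseteq J$. Put $H=\sum_Gh_G\chi_G$.

The Laurent series $F_\omega(x)$ has order exactly $-H(x)$. Its coefficient of $\tau^{-\max H}$ is therefore a nonzero function of $x$ supported on the maximizers of $H$. This function has spectrum in $W$, since that condition is linear and holds identically in $\tau$. The series $1/F_\omega$ gives such a function on the minimizers. Lemma 2 thus applies to $H$.

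Now let $\mu_k>0$, so that $k\in J$. Each $\Phi_{k,m}$ is constant on the curve, so its coefficient of $\tau^{-\mu_k}$ vanishes:

$$\sum_{G\ni k:\ |h_G|=\mu_k}a_G^m\,c_G^{\operatorname{sgn}h_G}=0\qquad(0\le m\le15).$$

By invertibility of Vandermonde matrices, this nonempty sum has at least $17$ terms. Hence $\nu_k\ge\sqrt{17}\,\mu_k$ for every $k$. Since $h\ne0$, this contradicts Lemma 2. ∎

### 3. Lower bound in Theorem 1

Put $t_0=17\log\log n$. A *large pattern* is a set $P\times\{w\}\subseteq\mathbb F_2^J\times\mathbb F_2^{[n]\setminus J}$ with

$$t=|J|>t_0,\qquad P\in\mathcal P_t,\qquad |P|\ge2^{t/16}.$$

Form $S_0$ by retaining each string of $W$ independently with probability $\frac12$. A given string lies in at most $n^t2^{t^3}$ large patterns with $|J|=t$. The probability that it lies in a large pattern contained in $S_0$ is therefore at most

$$\sum_{t>t_0}2^{\,t\log n+t^3-2^{t/16}}=o(1).$$

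Indeed, $\log n<2^{t/17}$ for $t>t_0$, so every exponent is at most $-t$ when $n$ is large.

Delete all such strings from $S_0$ to obtain $S$. Then $S$ contains no large pattern. Since $|W|=N/3+O(1)$, some outcome has $|S|\ge(\frac16-o(1))N$.

By Proposition 1, every branch supported in $S$ has $|J(\theta)|\le t_0$. There are finitely many choices for $J(\theta)$ and, modulo $2\pi$, for the Clifford angles of the gates not contained in it. By Theorem 2, the branch distributions supported in $S$ form a semialgebraic set of dimension at most $16t_0$.

If a mixture is supported in $S$, then so is each branch of positive weight. The $L$-branch mixtures supported in $S$ thus have dimension at most $L(16t_0+1)-1$. They have measure zero in the simplex on $S$ unless

$$L\ge\frac{|S|}{16t_0+1}\ge\frac{N}{(1632+o(1))\log\log n}.\qquad∎$$

### 4. Upper bound in Theorem 1

Let $\delta=1/\log n$ and $d=\lfloor\log\log n-\log\log\log n\rfloor-1$.

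*Step 1 (finding a cube).* We show that every set $S_0$ of density at least $\delta$ contains a cube $z+\operatorname{span}(G_1,\dots,G_d)$ whose directions $G_i$ are disjoint pairs. The argument is that of Szemerédi's cube lemma [17].

Choose $d$ disjoint blocks of $m=\lfloor n/d\rfloor\ge\sqrt n$ coordinates. Suppose that $i<d$ and that $S_i$ has density $\delta_i\ge2(\delta/2)^{2^i}$. The choice of $d$ gives $\delta_i\ge2/\sqrt n$, so $m\delta_i\ge2$. For uniform $x$, let $Y$ count the coordinates $j$ in block $i+1$ with $x+e_j\in S_i$. By convexity,

$$\mathbb E\,Y(Y-1)\ge m\delta_i(m\delta_i-1)\ge m^2\delta_i^2/2.$$

For some pair $G_{i+1}$ in this block, the set $S_{i+1}=S_i\cap(S_i+G_{i+1})$ therefore has density at least $\delta_i^2/2$. This continues the induction, and any $z\in S_d$ gives the cube.

*Step 2 (subtracting a branch).* Let $p$ be a nonnegative function whose support has density at least $\delta$. Index a cube in its support by $y\in\{0,1\}^d$. The polyhedron

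$$\Big\{a\in\mathbb R^{d+1}:\ a_0+\sum_ia_iy_i\le\ln p(y)\ \text{ for all }y\Big\}$$

is nonempty and contains no line. It therefore has a vertex $a$, at which at least $d+1$ constraints are tight.

Extend $\exp(a_0+\sum_ia_iy_i)$ by zero outside the cube. The result is a multiple of the branch with $\theta_j=\pi z_j/2$, $\tan^2\theta_{G_i}=e^{a_i}$, and all other angles zero. Subtracting it leaves $p$ nonnegative and removes at least $d+1$ strings from its support.

Repeat until the support has density below $\delta$, and use point masses for the remainder. The number of branches is at most $N/(d+1)+\delta N=(1+o(1))N/\log\log n$. ∎

### 5. Proof of Proposition 2

The angle vectors modulo $2\pi$ whose output is supported in $S$ form a compact set. If this set is infinite, it has an accumulation point $\theta$ and a limiting secant direction $h\ne0$ there. The directional derivative $iHf_\theta$, with $H=\sum_Gh_G\chi_G$, then has spectrum in $S$. Its spectrum also lies in $\bigcup_G(S+G)$, where $G$ ranges over the allowed generators, and this union is disjoint from $S$. Thus $Hf_\theta=0$, which is impossible because $|f_\theta|=1$. The set is therefore finite.

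Mixtures on $S$ with fewer than $|S|$ branches lie in finitely many polytopes of dimension below $|S|-1$. Since $|S|$ point masses always suffice, this proves statement 1.

For statement 2, label the $m$ colors by distinct nonzero binary vectors of length $\lceil\log(m+1)\rceil$. Take $S$ to be the kernel of the linear map sending $e_j$ to the label of the color of $j$. This kernel contains no allowed generator, so statement 1 applies.

For statement 3, take two strings at distance three. Only countably many uniform mixtures are supported on them. ∎

## Appendix B: Approximate universality: proofs

Throughout this appendix, $n$ is large and constants may depend on $\gamma$.

### 1. Proof of Proposition 3

Set $s=\lceil n^{\gamma/2}\rceil$ and $m=\lceil18/\gamma\rceil$, so that $s^m\ge n^9$. By enlarging $C$, we may assume that $\eta$ is below any fixed constant. Let $q_\theta(T)\ge1-\eta$ with $|T|\le n^4$.

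Let $\vartheta_G\in[-\pi/8,\pi/8]$ be the residue of $\theta_G$ modulo $\pi/4$, and put $r_k=\sum_{G\ni k}\vartheta_G^2$. Let $J$ consist of the $s$ qubits with the largest $r_k$. Define

$$\tau=\min\Big\{\frac1s,\ \min_{k\in J}r_k\Big\},\qquad r'_k=\min(r_k,\tau),\qquad R=\sum_kr'_k.$$

Since $R\ge s\tau$, every $r'_k$ is at most $R/s$. If $R<1$, then $\tau<1/s$, so $r'_k=r_k$ outside $J$ and

$$\sum_{G\not\subseteq J}\vartheta_G^2\le R.\tag{5}$$

Steps 1–3 show that $R=O(\eta^{1/m})$. In these steps we may assume $R>0$.

*Step 1 (the derivatives are concentrated).* Write $f_\theta=g+e$, where $g$ is the Fourier truncation to $T$ and $\|e\|_2^2\le\eta$. For uniform $A$ and $x$, the points $x$ and $x+A$ are independent. Hence

$$\mathbb E\,\big|f_\theta(x)\overline{f_\theta(x+A)}-g(x)\overline{g(x+A)}\big|^2\le(2\sqrt\eta+\eta)^2\le9\eta.$$

Fix $A$ and the bits outside $A$. The second product has at most $n^8$ nonzero Fourier coefficients. By Eq. (4), the squared Fourier coefficients of the first product form a distribution of independent bits. After a translation, bit $k\in A$ equals one with probability

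$$\beta_k=\min(\sin^22\varphi_k,\cos^22\varphi_k).$$

Let $D$ be the least mass that this distribution places outside a set of at most $n^8$ strings. Parseval's identity gives $\mathbb ED\le9\eta$.

*Step 2 (many bits fluctuate).* We have $\beta_k\ge Z_k:=\frac14\sin^24\varphi_k$. Independence of the $\xi_j$ gives

$$\mathbb E\cos8\varphi_k=\cos8\vartheta_k\prod_{j\ne k}\cos^24\vartheta_{jk}\le\prod_{G\ni k}\cos^24\vartheta_G\le e^{-16r_k}.$$

It follows that $\mathbb EZ_k\ge(1-e^{-16r_k})/8\ge\min(r_k,1)/9$.

Also $Z_k\le\min(1,4Y_k^2)$, where $Y_k=\vartheta_k+\sum_{j\ne k}\vartheta_{jk}\xi_j$ satisfies $\mathbb EY_k^4\le3r_k^2$. Thus $\mathbb EZ_k^2\le48\min(r_k,1)^2$. By the Paley–Zygmund inequality, there is an absolute constant $c\in(0,1)$ such that each event

$$E_k=\{k\in A,\ \beta_k\ge cr'_k\}$$

has probability at least $c$.

The variable $\sum_kr'_k\mathbf 1_{E_k}$ lies in $[0,R]$ and has mean at least $cR$. With probability at least $c/2$, it is therefore at least $cR/2$. On this event, scale the numbers $cr'_k\mathbf 1_{E_k}$ down by a common factor to obtain $\beta'_k\le\beta_k$ with

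$$\sum_k\beta'_k=\lambda:=\tfrac12c^2\min(R,1),\qquad \max_k\beta'_k\le\frac{2\lambda}{cs}.$$

*Step 3 (fluctuations spread the mass).* Since $\beta'_k\le\beta_k\le\frac12$, a Bernoulli$(\beta_k)$ bit is the sum modulo two of a Bernoulli$(\beta'_k)$ bit and an independent bit. Adding independent noise cannot decrease $D$, so it suffices to bound $D$ for the probabilities $\beta'_k$.

For these probabilities, the strings with exactly $m$ ones have total mass at least

$$(1-\lambda)\frac{(\lambda-m\max_k\beta'_k)^m}{m!}\ge\frac{\lambda^m}{3\,m!}.$$

Any $n^8$ of them have mass at most $n^8(2\lambda/(cs))^m=O(\lambda^m/n)$. Hence $D\ge\lambda^m/(4\,m!)$ on the event of Step 2. Step 1 now gives $\min(R,1)^m=O(\eta)$. For small $\eta$, we conclude that $R=O(\eta^{1/m})$ and $\eta+\sqrt R\le\frac12$.

*Step 4 (rounding and counting).* Round every gate not contained in $J$ to a nearest Clifford angle. By Eqs. (2) and (5), the distribution moves by at most $\sqrt R$. It therefore retains mass at least $\frac12$ on $T$.

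The rounded branch has the form of Eq. (3). Let $w_0+V$ be the spectrum of $\kappa$. The marginal outside $J$ is $\mathbb E_u|\hat\kappa(w+Bu)|^2$, which is uniform on $w_0+V+\operatorname{im}B$. Consequently,

$$d:=\dim(V+\operatorname{im}B)\le4\log n+1.$$

The set $J$, the vector $w_0$, and bases of $V$ and $V+\operatorname{im}B$ can be described with $O(n\log n)$ bits. The matrix $B$ then takes at most $ds$ bits. The function $\kappa\chi_{w_0}$ is invariant under $V^\perp$, so it is a Clifford function of $\dim V$ linear forms. Up to a phase, it takes $O(d^2)$ further bits.

Finally, round the at most $s^2$ angles of $f_1$ to a grid of spacing $\eta/s$. This moves the distribution by at most $\eta$, and the rounded angles take $O(s^2\log(s/\eta))=O(n)$ bits. The proposition follows with $\alpha=1/(2m)$. ∎

### 2. Lower bound in Theorem 3

*Step 1 (a support that forces concentration).* By Eq. (2), the branch distributions have an $\varepsilon$-net in total variation of size at most $(7n/\varepsilon)^{n^2}=e^{O(n^3)}$. For each member $q'$ of the net, order the strings by decreasing probability. Cut this order into blocks of $n^4$ strings, the last of which may be incomplete.

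Let $S$ be a uniformly random subset of $\mathbb F_2^n$. By Hoeffding's inequality, a given complete block has less than a third of its strings outside $S$ with probability at most $e^{-n^4/18}$. We can therefore fix $S$ with $|S|\ge N/3$ such that this happens for no complete block of any member of the net.

The $q'$-mass of block $i+1$ is then at most three times the $q'$-mass of the part of block $i$ outside $S$. Summing over $i$ shows that $q'$ has mass at most $3q'(S^c)$ outside its first block. Consequently, every branch $q$ with $q(S^c)\le\sqrt\varepsilon$ has mass at least $1-7\sqrt\varepsilon$ on some $n^4$ strings.

*Step 2 (volume comparison).* Let $L=L_\varepsilon(n)$, and take $\mathcal N$ from Proposition 3 with $\eta=7\sqrt\varepsilon$. Consider a target on $S$ and an $L$-branch mixture within distance $\varepsilon$ of it. By Markov's inequality, the branches with $q(S^c)>\sqrt\varepsilon$ have total weight at most $\sqrt\varepsilon$.

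Replace those branches by arbitrary members of $\mathcal N$, and replace the others by their approximants in $\mathcal N$. Round all weights down to multiples of $\varepsilon/L$. Every target on $S$ is then within $\ell_1$ distance $\zeta=O(\varepsilon^{\alpha/2})$ of one of at most $(2e|\mathcal N|/\varepsilon)^L$ vectors.

Project onto $M=|S|-1$ of the coordinates in $S$. The simplex of targets has volume $1/M!$, and an $\ell_1$ ball of radius $\zeta$ has volume $(2\zeta)^M/M!$. Therefore

$$L\,(Cn\log n+b+3)\ge M\log\frac1{2\zeta}\ge\frac{\alpha Mb}{4},$$

where the last inequality holds once $b$ exceeds a constant $b_0$. Since $b\le n$ and $M\ge N/3-1$, the lower bound follows. ∎

### 3. Upper bounds in Theorem 3

It suffices to find a nonnegative combination of indicators of flats that lies pointwise below the target $p$ and has mass at least $1-\varepsilon$. Its normalization is within total variation distance $\varepsilon$ of $p$.

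**Lemma 3.** *Let $K=2^k$. A set of density at least $\delta$ contains at least a fraction $\delta^K-K/N$ of all $k$-flats.*

*Proof.* Choose $x,v_1,\dots,v_k$ independently and uniformly. By $k$ applications of the Cauchy–Schwarz inequality, the set contains $x+\operatorname{span}(v_1,\dots,v_k)$ with probability at least $\delta^K$. The $v_i$ are dependent with probability at most $K/N$. Conditioned on their independence, the flat is uniformly distributed. ∎

*The bound $O(Nb/n)$.* Use stages $i=1,\dots,\lceil\frac12\log n\rceil$. Put $u_i=2^i/(8N)$, and let $K_i$ be the largest power of two not exceeding $n/(4i)$.

While the remainder is at least $u_i$ on a set of density at least $4^{-i}$, Lemma 3 supplies a flat of size $K_i$ in that set. Subtract $u_i$ on this flat. When the density falls below $4^{-i}$, set aside all entries smaller than $u_i$ and begin the next stage.

Stage $i$ starts with at most $4^{1-i}N$ nonzero entries, so it sets aside mass at most $2^{-i-1}$. It uses at most $1/(u_iK_i)\le64\,i\,2^{-i}N/n$ flats. At most $N/n$ entries survive the last stage, and we remove them with point masses. Thus at most $129N/n$ branches remove at least half of the mass. Repeating the procedure on the rescaled mass set aside, for $\lceil b\rceil$ rounds in total, proves the bound.

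*The bound $O(Nb/(n\log n))$.* We use the hypergraph container method [18] in the following form, which is a direct consequence of Theorem A of Campos and Samotij [19].

> Let $\mathcal H$ be a $K$-uniform hypergraph on $N$ vertices, and let $0<\rho\le1/(8K^2)$. There is a family of at most $(N+1)^{8K^2\rho N}$ vertex sets, called containers, such that every set containing no edge lies in a container. For each container $U$, there is a family $\mathcal E$ of sets of size at least two such that $\sum_{E\in\mathcal E}\rho^{|E|}\le\rho|U|$ and every edge inside $U$ contains a member of $\mathcal E$.

Assume $\log^2n\le b\le n^{1-\gamma}$. Let $K=2^k$ be the largest power of two not exceeding $\gamma n\log n/(12b)$. Then $n^\gamma\le K\le n/(12\log n)$. Put

$$\delta=n^{-3},\qquad \rho=\varepsilon n^{-8},\qquad M=\lceil2/\varepsilon\rceil,$$

and apply the container theorem to the hypergraph whose edges are the $k$-flats.

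*Step 1 (every container has fewer than $\delta N$ points).* We have $K\log(1/\rho)\le2Kb\le kn/2$. Since $2^j/j$ is nondecreasing on the positive integers, it follows that $\rho^{2^j}\ge N^{-j/2}$ for $1\le j\le k$.

A set $E$ of affine dimension $j\in\{1,\dots,k\}$ has at most $2^j$ elements. The fraction of $k$-flats containing it is at most

$$(K/N)^{j+1}\le K^2N^{-3/2}N^{-j/2}\le K^2N^{-3/2}\rho^{|E|}.$$

A set of larger dimension lies in no $k$-flat. Summing over $\mathcal E$ shows that a container holds at most a fraction $K^2N^{-1/2}$ of all $k$-flats. By Lemma 3, a set of density at least $\delta$ holds at least the larger fraction $N^{-1/4}-K/N$. This proves the claim. In particular, every set containing no $k$-flat has fewer than $\delta N$ points.

*Step 2 (first layer).* Discard the entries of $p$ below $\varepsilon/(2N)$, which have total mass at most $\varepsilon/2$. Divide the other strings into at most $3n$ classes of the form $S=\{z:u\le p(z)<2u\}$, and treat each class separately.

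Choose a maximal family of disjoint $k$-flats in $S$. Fewer than $\delta N$ strings are left uncovered, and we remove them with point masses. On each chosen flat, subtract a constant drawn independently and uniformly from $[0,u]$. Call the remainder $p'$, and give each covered string the color

$$\lfloor Mp'(z)/u\rfloor\in\{0,\dots,2M-1\}.$$

A given string receives a given color with probability at most $1/M$.

Fix a container and a color. The number of strings of that color in the container is a sum of independent variables in $[0,K]$, one for each chosen flat. Its mean is at most $\delta N/M$. By the Chernoff bound, it exceeds $2\delta N/M$ with probability at most

$$\exp\Big(-\frac{\delta N}{3MK}\Big)\le\exp\Big(-\frac{\varepsilon N}{9n^4}\Big).$$

There are at most $\exp(8\varepsilon N/n^5)$ containers and $2M$ colors. Since $b\le n^{1-\gamma}$, a union bound applies. We can therefore fix the subtracted constants so that every container has at most $2\delta N/M$ strings of each color.

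*Step 3 (second layer).* Within color $j$, choose a maximal family of disjoint $k$-flats and subtract $ju/M$ on each. The remainder on these flats is nonnegative and less than $u/M\le\varepsilon p(z)/2$.

The uncovered strings of color $j$ contain no $k$-flat. They therefore lie in a container and number at most $2\delta N/M$. Over all colors, at most $4\delta N$ strings remain, and we remove them with point masses.

The mass lost over all classes, including the entries discarded in Step 2, is at most $\varepsilon$. Each layer uses at most $N/K$ flats in total, and each class uses at most $5\delta N$ point masses. The number of branches is at most

$$\frac{2N}{K}+\frac{15N}{n^2}=O\Big(\frac{Nb}{n\log n}\Big).\qquad∎$$
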